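# Kaleidoscopes and Maximal Shadows of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Amenta and Ziegler that, for fixed $d\ge 2$, the largest 2-dimensional shadow of a simple $d$-polytope with at most $n$ facets has $\Theta(n^{\lfloor d/2\rfloor})$ vertices. The upper bound is McMullen's. For the lower bound we use a *kaleidoscope*: for even $k\ge4$, two more variables and $k$ more inequalities replace a shadow that lies in an open sector of angle at most $2\pi/k$ by the convex hull of $k$ mirror images of it. From this one step we obtain

- the explicit lower bounds of Amenta and Ziegler for all $d\ge2$ and $n\ge 2d$, with regular polygons as shadows, and
- their recursion, by which two dimensions and $k$ facets multiply the maximal size of a shadow by at least $k$, for even $k\ge4$.

The shadows are computed exactly. No perturbation and no structure theory of deformed products is needed.

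## 1 Introduction

The abstract of a 2004 paper by Jonathan Shewchuk ends as follows:

> "[...] a two-dimensional slice of a $d$-dimensional $n$-vertex polytope can have $\Theta(n^{\lfloor d/2\rfloor})$ facets. This last result was first demonstrated by Amenta and Ziegler, but the construction given here is simpler and more intuitive." (Shewchuk [12])

We ask how much simpler the construction can be made, while keeping the exact bounds of the original. We work with the polar problem. Let $H_{2\text{-sh}}(d,n)$ be the largest number of vertices of a planar projection, or *shadow*, of a simple $d$-polytope with at most $n$ facets. Every vertex of a shadow comes from a vertex of the polytope, so

$$H_{2\text{-sh}}(d,n)\ \le\ M(d,n), \tag{1}$$

where $M(d,n)$ is the largest number of vertices of such a polytope.

**Theorem 1.1 (Upper Bound Theorem, McMullen [9])**
*For fixed $d$ one has $M(d,n)=O(n^{\lfloor d/2\rfloor})$.*

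The theorem that we reprove says that (1) gives the right order of growth.

**Theorem 1.2 (Maximal shadows, Amenta & Ziegler [1, Cor. 5.3 and Thm. 5.2])**

(i) *For $d\ge2$ and $n\ge 2d$,*

$$H_{2\text{-sh}}(d,n)\ \ge\ \begin{cases}\left(2\left\lfloor \frac nd\right\rfloor\right)^{d/2} & \text{for even } d,\\[6pt] 2\left(2\left\lfloor \frac{n-2}{d-1}\right\rfloor\right)^{\lfloor d/2\rfloor} & \text{for odd } d.\end{cases}$$

*Hence $H_{2\text{-sh}}(d,n)=\Theta(n^{\lfloor d/2\rfloor})$ for fixed $d\ge 2$.*

(ii) *If $k\ge4$ is even and there is a simple $d$-polytope with at most $n$ facets, then*

$$H_{2\text{-sh}}(d+2,\,n+k)\ \ge\ k\,H_{2\text{-sh}}(d,n).$$

The proof in [1] rests on an isomorphism lemma and a structure theorem for deformed products. Each step of its induction then needs a projective transformation and a sufficiently small tilt of the projection. Large shadows have also been constructed

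- by Murty [10], Goldfarb [5], and Gärtner, Helbling, Ota & Takahashi [4] in the case $n=2d$,
- by Shewchuk [12] in fixed dimension, by way of lines that stab Delaunay triangulations (we describe this work from its abstract),
- by Sanyal & Ziegler [11], who project deformed products of even polygons with suitably small and large parameters, and analyze them by Gale duality,
- and by Bach, Disser, Huiberts & Mosis [2] in even dimension, who invoke the structure theorem of [1] and then verify by calculation that all vertices project onto a parabola.

Our starting point lies elsewhere. Ben-Tal & Nemirovski [3] obtained regular polygons as projections by repeated reflection, and Kaibel & Pashkovich [7] turned this into a general method. A reflection doubles the shadow, but it uses up one dimension, so this method gives no growth in $n$ when $d$ is fixed.

The point of this paper is that *any even number $k\ge4$ of mirror images can be had for two dimensions*. The $k$ mirror images of a point span a polygon whose edge directions do not depend on the point, and we place this polygon over each point of the old shadow (Section 3). A short induction then gives the following sharper form of Theorem 1.2(i).

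**Theorem 1.3 (Regular shadows)**
*Let $m\ge1$ and $\delta\in\{0,1\}$, let $k_1,\dots,k_m\ge4$ be even, and put $N:=2^\delta k_1\cdots k_m$. There is a simple $(2m+\delta)$-polytope with at most $2\delta+k_1+\dots+k_m$ facets and exactly $N$ vertices whose projection to the last two coordinates is a regular $N$-gon.*

The whole proof of Theorems 1.3 and 1.2(i) consists of two elementary observations, Lemma 3.1, Theorem 3.3, and the induction in Section 5.1. It has no small parameters and no projective transformations. Section 5.2 derives part (ii) from the same step; only there is a projective transformation used. Section 4, which is not needed for the proofs, identifies the ingredients that we owe to earlier work. The other topics of [1], such as the greatest increase rule and the shadows of polars of cyclic polytopes, are not treated here.

## 2 Some Preliminaries

For basic facts on polytopes see [13]. As in [1], *type $(d,n)$* means simple, $d$-dimensional, and with at most $n$ facets. A point has type $(0,0)$ and a segment has type $(1,2)$. A *shadow* of $P\subseteq\mathbb R^d$ is its image under an affine map $f\colon\mathbb R^d\to\mathbb R^2$. We write $e(\theta):=(\cos\theta,\sin\theta)$.

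**Observation 2.1 (Counting tight inequalities)**
*Let $Q\subseteq\mathbb R^D$ be the nonempty, bounded solution set of $n$ linear inequalities. If at most $D$ of them are tight at each point of $Q$, then $Q$ has type $(D,n)$.*

**Proof.** The inequalities that are tight at a vertex have rank $D$. So there are exactly $D$ of them, they are linearly independent, and near the vertex $Q$ coincides with a $D$-dimensional simplicial cone. □

**Observation 2.2 (Inscribed polygons)**
*Let $r>0$, $k\ge3$, and $\theta_1<\dots<\theta_k<\theta_{k+1}:=\theta_1+2\pi$. The points $r\,e(\theta_l)$ are the vertices of a convex $k$-gon, and the edge from $r\,e(\theta_l)$ to $r\,e(\theta_{l+1})$ has outer normal $e\big(\tfrac12(\theta_l+\theta_{l+1})\big)$.*

**Proof.** Write $\theta_l=\mu-h$ and $\theta_{l+1}=\mu+h$, where $0<h<\pi$. Then $\langle e(\mu),e(\theta)\rangle=\cos(\theta-\mu)$ equals $\cos h$ at these two angles, and is smaller for $\theta_{l+1}<\theta<\theta_l+2\pi$. □

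## 3 Kaleidoscopes

Fix an even number $k\ge4$ and an angle $0<\alpha\le2\pi/k$. The open sector

$$S(\alpha)\ :=\ \{r\,e(\theta):\ r>0,\ 0<\theta<\alpha\}$$

is convex. Flipping it over its counterclockwise side again and again produces $k$ disjoint sectors $g_1S(\alpha),\dots,g_kS(\alpha)$. Here $g_l$ is the orthogonal linear map

$$g_l\big(r\,e(\theta)\big):=r\,e(\theta_l),\qquad \theta_l:=\begin{cases}(l-1)\alpha+\theta&\text{for odd } l,\\ l\alpha-\theta&\text{for even } l.\end{cases}$$

We also put

$$u_l:=e(l\alpha)\quad\text{for }1\le l<k,\qquad\qquad u_k:=e(\pi+k\alpha/2).$$

**Lemma 3.1 (Mirror polygons)**
*For every $p\in S(\alpha)$, the set $\Pi(p):=\operatorname{conv}\{g_1p,\dots,g_kp\}$ is a $k$-gon, and its edge inequalities are*

$$\langle u_l,z\rangle\ \le\ \langle u_l,g_lp\rangle\qquad(1\le l\le k). \tag{2}$$

**Proof.** Let $p=r\,e(\theta)$ with $0<\theta<\alpha$. Then $(l-1)\alpha<\theta_l<l\alpha$, so Observation 2.2 applies. For $l<k$ we have $\theta_l+\theta_{l+1}=2l\alpha$. Since $k$ is even, we also have $\theta_k+(\theta_1+2\pi)=k\alpha+2\pi$. Thus the edge that starts at $g_lp$ has outer normal $u_l$. □

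The vectors $u_l$ do not depend on $p$, so (2) is linear in $p$ and $z$ *together*. This is the only idea that we need.

**Definition 3.2 (Kaleidoscopes)**
Let $P\subseteq\mathbb R^d$ be a polytope with a shadow $R=f(P)$ contained in $S(\alpha)$. The *kaleidoscope* over $(P,f)$ is

$$Q\ :=\ \{(x,z):\ x\in P,\ z\in\Pi(f(x))\}\ \subseteq\ \mathbb R^{d+2}.$$

**Theorem 3.3 (Shadows, facets and vertices of kaleidoscopes)**
*If $P$ has type $(d,n)$ and $R=f(P)\subseteq S(\alpha)$, then the kaleidoscope $Q$ has the following properties.*

(i) *Its shadow under $(x,z)\mapsto z$ is $\operatorname{conv}(g_1R\cup\dots\cup g_kR)$.*

(ii) *It is a polytope of type $(d+2,n+k)$.*

(iii) *It has $k$ times as many vertices as $P$.*

**Proof.** By Lemma 3.1, $Q$ is the solution set of the facet inequalities of $P$ together with the $k$ linear inequalities $\langle u_l,z\rangle\le\langle u_l,g_lf(x)\rangle$. In particular, $Q$ is convex.

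(i) The shadow is the union of the polygons $\Pi(p)$ for $p\in R$. Hence it contains each $g_lR$ and lies in their convex hull. Being convex, it equals this hull.

(ii) By (i), $Q$ is nonempty and bounded. At a point $(x,z)\in Q$, at most $d$ of the old inequalities are tight, because $P$ is simple. At most two of the new ones are tight, because they are the edge inequalities of a polygon. Now apply Observation 2.1.

(iii) By the same count, if $(x,z)$ is a vertex of $Q$, then $x$ is a vertex of $P$ and $z$ is one of the $k$ vertices of $\Pi(f(x))$. Conversely, every such pair is an extreme point of $Q$. □

## 4 Some Familiar Examples

### 4.1 Reflection Relations

For $\alpha=2\pi/k$, the polygons $\Pi(p)$ are the classical permutahedra of the dihedral group of order $k$; see Hohlweg [6]. For $k=4$ and $\alpha=\pi/2$, the polygon $\Pi(p)$ is the rectangle $|z_1|\le p_1$, $|z_2|\le p_2$. For instance, if $P$ is the quadrilateral with vertices $e(\frac{\pi}{16}),e(\frac{3\pi}{16}),e(\frac{5\pi}{16}),e(\frac{7\pi}{16})$, then

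$$\{(x,z):\ x\in P,\ |z_1|\le x_1,\ |z_2|\le x_2\}$$

is a 4-polytope with 8 facets whose shadow is a regular 16-gon.

This special case amounts to two reflections in the manner of [3, 7]. The argument for Theorem 3.3(i) is that of Kaibel & Pashkovich for "affinely generated" relations [7, Prop. 1]. Kaibel & Walter [8, Thms. 2.2 and 2.3] showed, also by counting tight inequalities, that iterated reflection gives a simple polytope with $2d$ facets over the regular $2^d$-gon. Section 5.1 extends their induction from doubling to multiplication by $k$.

### 4.2 The Amenta-Ziegler Polygons

Take $\alpha=2\pi/(2k-1)$. Up to similarity, the two polygons $V,W$ of [1, Lemma 5.1] are $\Pi(e(\alpha/4))$ and $\Pi(e(3\alpha/4))$. If $f(P)$ is the *segment* from $e(\alpha/4)$ to $e(3\alpha/4)$, then the kaleidoscope is the deformed product used in [1]. Its shadow has only $2k$ vertices, and the others must be brought into view by tilting the projection.

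We let the polygon depend on *both* coordinates of the old shadow. In the language of Sanyal & Ziegler [11], the deformation then has rank two rather than one. This is why no tilt is needed, and why Theorem 3.3(i) gives the new shadow exactly.

## 5 Shadows

### 5.1 Regular Polygons

Distinct points of a circle are the vertices of their convex hull. So it suffices to keep the vertices of the shadow on the unit circle.

**Proof of Theorem 1.3.** Put $\omega:=2\pi/N$ and

$$p_i:=e\big((i-\tfrac12)\omega\big),\qquad R_M:=\operatorname{conv}\{p_1,\dots,p_M\}.$$

We show for $j=0,\dots,m$ that there is a polytope of type $(\delta+2j,\ 2\delta+k_1+\dots+k_j)$ with $M=2^\delta k_1\cdots k_j$ vertices that has $R_M$ as a shadow. For $j=0$, take a point mapped to $R_1$ if $\delta=0$, or a segment mapped onto $R_2$ if $\delta=1$.

Given the polytope for some $j<m$, let $k:=k_{j+1}$ and $\alpha:=M\omega$. Then $\alpha\le2\pi/k$, since $kM\le N$, and $R_M\subseteq S(\alpha)$. For $1\le i\le M$,

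$$g_lp_i=\begin{cases}p_{(l-1)M+i}&\text{for odd } l,\\ p_{lM+1-i}&\text{for even } l.\end{cases} \tag{3}$$

These points are exactly $p_1,\dots,p_{kM}$. By Theorem 3.3, the kaleidoscope has the required type, it has $kM$ vertices, and its projection to the last two coordinates is $R_{kM}$.

For $j=m$ the shadow is the regular $N$-gon $R_N$. □

**Proof of Theorem 1.2(i).** Write $d=2m+\delta$ with $\delta\in\{0,1\}$, and apply Theorem 1.3 with all $k_j$ equal to

$$k:=2\left\lfloor\frac{n-2\delta}{2m}\right\rfloor .$$

The assumption $n\ge2d$ gives $k\ge4$. The polytope has at most $2\delta+mk\le n$ facets, and its shadow has $2^\delta k^m$ vertices, which is the stated bound. The order of growth follows with (1) and Theorem 1.1. □

**Remark 5.1 (Long simplex paths)**
The induction works unchanged for $\omega=\pi/N$, and then $p_1,\dots,p_N$ lie on the upper half of the circle. The vertices of the polytope correspond bijectively to the $p_i$. So the face lying over an edge $[p_i,p_{i+1}]$ has just two vertices, and is an edge. These edges form a path through all $N$ vertices along which $-z_1$ increases.

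The path lists the maximizers of $\langle e(\theta),z\rangle$ as $\theta$ runs from $\omega/2$ to $\pi$, so it is a path of the shadow vertex pivot rule. Thus the lower bounds of Theorem 1.2(i) also hold for the number of vertices on increasing paths and on shadow vertex paths.

### 5.2 The Recursion

For part (ii) we must start from an arbitrary shadow, which need not be inscribed in a circle. We first move it into a good position. The use of a projective map for this purpose follows [1, Lemma 2.9]. We say that $w$ *exposes* a point $p$ of a polygon if $p$ is the only maximizer of $\langle w,\cdot\rangle$ on it.

**Lemma 5.2** *Let $0<\alpha\le\pi/2$. If some polytope of type $(d,n)$ has an $N$-gon as a shadow, where $N\ge3$, then some polytope of type $(d,n)$ has as a shadow an $N$-gon in $S(\alpha)$ each of whose vertices is exposed by a vector in $S(\alpha)$.*

**Proof.** Let $R=f(P)$ be the given $N$-gon, and let $E$ be one of its edges. Put the origin of the plane just outside the midpoint of $E$, so that it strictly satisfies all the other edge inequalities. Choose affine coordinates with this origin in which $E$ lies on the line $x_2=1$, and coordinates on $\mathbb R^d$ in which $f(x)=(x_1,x_2)$. Then $x_2\ge1$ on $P$.

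Each vertex $p$ of $R$ lies on an edge other than $E$, and the inequality of this edge has a positive right-hand side. Add a small positive multiple of the other edge inequality at $p$, and rescale. This gives an inequality $ax_1+bx_2\le1$ that is valid on $R$ and tight only at $p$.

The projective map

$$x\ \longmapsto\ y:=(x_1,1,x_3,\dots,x_d)/x_2$$

is an involution of the half-space $x_2>0$, so it takes $P$ to another polytope of type $(d,n)$. On the first two coordinates it acts as the corresponding map of the plane, so the new shadow is again an $N$-gon. Our inequality becomes $ay_1-y_2\le-b$. Hence each vertex of the new shadow is exposed by a vector of the form $(a,-1)$.

These $N$ vectors lie in an open half-plane, so some invertible linear map $A$ takes all of them into $S(\alpha)$. Apply $(A^t)^{-1}$ to the shadow; its vertices are then exposed by the images of these vectors under $A$. Finally, translate the shadow along the bisector of $S(\alpha)$ until it lies in $S(\alpha)$. □

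**Proof of Theorem 1.2(ii).** For $d\le1$ this is the case $m=1$ of Theorem 1.3. For $d\ge2$ let $\alpha:=2\pi/k$. Take $P$ of type $(d,n)$ with a shadow $R=f(P)$ that has $N=H_{2\text{-sh}}(d,n)$ vertices and is placed as in Lemma 5.2. The kaleidoscope $Q$ has type $(d+2,n+k)$ by Theorem 3.3.

Let $p$ be a vertex of $R$, exposed by $w\in S(\alpha)$, and let $1\le l\le k$. For every $q\in R$, the two edges of $\Pi(q)$ at $g_lq$ have the outer normals $e((l-1)\alpha)$ and $e(l\alpha)$; here we use that $u_k=e(2\pi)=e(0)$. The vector $g_lw$ lies strictly between these normals, so it exposes $g_lq$ in $\Pi(q)$. Hence every $z\in\Pi(q)$ satisfies

$$\langle g_lw,z\rangle\ \le\ \langle g_lw,g_lq\rangle\ =\ \langle w,q\rangle\ \le\ \langle w,p\rangle,$$

with equality throughout exactly when $q=p$ and $z=g_lp$. So $g_lp$ is a vertex of the shadow of $Q$. The $kN$ points $g_lp$ are distinct, because the sectors $g_lS(\alpha)$ are disjoint. □

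### 5.3 Integer Coordinates

A parabola may be used in place of the circle. Replace the sector by the strip of points $p=(s,t)$ with $0<s<L$, and put

$$g_lp:=(s_l,\ s_l^2-s^2+t),\qquad s_l:=\begin{cases}(l-1)L+s&\text{for odd } l,\\ lL-s&\text{for even } l.\end{cases}$$

These maps are affine, and $g_1p,\dots,g_kp$ lie in this order on a vertical translate of the standard parabola. The edges of their convex hull have the slopes $s_l+s_{l+1}=2lL$ and $s_k+s_1=kL$, which do not depend on $p$. So Lemma 3.1 holds with $u_l=(2lL,-1)$ for $l<k$ and $u_k=(-kL,1)$, and Theorem 3.3 follows as before.

With $p_i:=(2i-1,(2i-1)^2)$ and $L:=2M$, equation (3) remains true. The induction now yields polytopes with the parameters of Theorem 1.3 whose shadows are $N$-gons on the parabola, and whose inequalities have integer coefficients of absolute value $O(N^2)$. Up to an affine map, these shadows include those of Bach, Disser, Huiberts & Mosis [2, Thm. 1.3], who use the same parallel chords [2, Lemma 3.4].
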